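\documentclass[a4paper]{article}

\title{The Accuracy-Smoothness Frontier Beyond Gaussianity:\\ a Converse to Rice's Formula at a Single Holding Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{a4wide}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[utf8]{inputenc}
\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bG}{\boldsymbol{\Gamma}}
\newcommand{\HH}{\mathcal{H}}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The multivariate Smooth Sign Accuracy (M-SSA) predictor controls its holding time, the mean duration between sign changes, through its first-order autocorrelation. Rice's formula justifies this for Gaussian data. We prove a converse that needs only one holding time. Let the data be stationary and ergodic, with zero mean, finite variance and an almost everywhere positive definite spectral density, and fix $h>1$, $h\neq2$. The M-SSA predictors designed for $h$, over all targets and filter lengths, have a common holding time if and only if the data are Gaussian. For every other process in this class, one of them is beaten in both target correlation and holding time by a linear filter of the same length. The value $h=2$ is a true exception.

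In the same class, the set of filters with holding time at least $h$, for any single $h>1$, determines the spectral density up to scale. It determines the entire law up to scale and sign among processes with cumulant spectra of all orders and an exponential moment. Without these two conditions, processes whose laws differ by more than scale and sign can share this set for only finitely many $h$. Finally, the worst-case error of Rice's formula at long holding times bounds the distance from normality of every standardized filter output, with a universal constant.
\end{abstract}

\section{Introduction}

A predictor that guides decisions through its sign should be close to its target and should not change sign too often. Wildi (2024, 2026a) measures the second requirement by the holding time (HT), the mean duration between sign changes, and Wildi (2026b) treats several series at once. The resulting M-SSA predictor maximizes the correlation with the target under a smoothness constraint. This constraint is placed on the first-order autocorrelation (ACF) $\rho$ of the predictor, as a substitute for the HT. For Gaussian data the two are linked by
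\begin{equation}\label{rice}
ht=\frac{\pi}{\arccos\rho},
\end{equation}
the discrete-time form of the formula of Rice (1944), which goes back to Sheppard (1899). This link turns the M-SSA solutions into an efficient frontier between accuracy and HT.\\

Economic series are seldom Gaussian, so one would like to know for which other processes the frontier is correct. Wildi (2026a, Section 4.1) argues from the central limit theorem that \eqref{rice} should remain a useful approximation. The literature on zero crossings supplies sufficient conditions and examples. The formula extends to ellipsoidal processes (Kedem, 1994). Barnett and Kedem (1991, 1998) compute crossing rates for transforms, mixtures and products of Gaussian processes, and show that equal spectra need not give equal rates. In the inverse direction, the crossing rates of the successive differences of a \emph{Gaussian} process determine its normalized spectrum (Kedem, 1986). We are not aware of a published converse to \eqref{rice}.\\

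We prove such a converse for ergodic processes with finite variance and a spectral density of full rank. No linear structure, mixing rate or higher moment is assumed. If at a single non-zero value of the ACF all filters have the same HT, then the process is Gaussian. The same conclusion holds if the M-SSA predictors at that value are merely efficient among linear filters (Theorem \ref{main}). At the value zero, both statements are false.

The reason for this rigidity is that one HT constraint carries far more than second-order information. Knowing only which filters satisfy it determines the spectrum and, under cumulant and moment conditions, the whole law, up to scale and sign. Without those conditions, all but finitely many holding times still distinguish two given processes that are not multiples of each other in law (Theorem \ref{ident}). Lastly, the central limit theorem does not make \eqref{rice} uniformly accurate: for every non-Gaussian process in our class, the worst-case relative error stays bounded away from zero as the HT grows (Theorem \ref{stab}). All three results range over filters of every length. An example shows that this is necessary.\\

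Our starting point is that a long filter can imitate added Gaussian noise. This adapts the theory of random projections of Sudakov (1978) and Diaconis and Freedman (1984). At a fixed HT it leads to an integral identity over the filters $1+\theta B$, where $B$ is the backshift operator. The main step shows that the identity forces an exact cancellation between smoothing ($\theta>0$) and unsmoothing ($\theta<0$), which a non-Gaussian process can achieve only at HT two. One part of that step iterates an equality between linear forms, as in classical characterizations of the normal law (Kagan, Linnik and Rao, 1973). Our use of first absolute moments is related to Hardin (1981) and Molchanov, Schmutz and Stucki (2014), and to the energy distance of Sz\'ekely and Rizzo (2013).\\

Section \ref{crit} sets out the criterion and the main tool; Section \ref{sol} states and proves the three theorems; Section \ref{app} applies them to two volatility models; Section \ref{conc} concludes.

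\section{HT and ACF Criteria}\label{crit}

\subsection{Framework}

We call a process $\bx_t=(x_{1t},\ldots,x_{nt})'$, $t\in\mathbb{Z}$, \emph{regular} if it is strictly stationary and ergodic, has zero mean and finite variance, and has a spectral density matrix $\mathbf{f}(\lambda)$ that is positive definite almost everywhere. The spectral condition holds under the full-rank, purely non-deterministic Wold decomposition assumed by Wildi (2026b). All processes below are regular unless stated otherwise.

A \emph{filter} of length $L$ is a vector $\bb=(\bb_0,\ldots,\bb_{L-1})\in\mathbb{R}^{nL}$, with output $y_t=\sum_k\bb_k'\bx_{t-k}$. We put $c_j(\bb)=E[y_ty_{t-j}]$ and write $\bG(\bb)$ for the covariance matrix of $(y_0,y_{-1})$. For $\bb\neq\mathbf{0}$ we have $c_0(\bb)>0$, and we define
\[
\rho(\bb)=\frac{c_1(\bb)}{c_0(\bb)},\qquad r(\bb)=P(y_ty_{t-1}<0),\qquad ht(\bb)=\frac{1}{r(\bb)}.
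\]
By the ergodic theorem, $ht(\bb)$ is the long-run mean duration between crossings.

Let $\HH$ be the closed real linear span of the $x_{it}$ in $L^2$, with norm $\|\cdot\|$. The backshift $B$ is unitary on $\HH$, and filter outputs and their shifts are dense. The spectral condition has three consequences:
\begin{itemize}
\item $E[V\,B^tW]\to0$ as $|t|\to\infty$ for all $V,W\in\HH$, by the Riemann--Lebesgue lemma.
\item The subspaces $(1-B)\HH$ and $(1+B)\HH$ are dense in $\HH$.
\item Every $\kappa\in(-1,1)$ is the ACF of some filter. Indeed, approximations of ideal low-pass and high-pass filters give values arbitrarily near $1$ and $-1$, and continuity gives the rest.
\end{itemize}

\subsection{M-SSA Predictors}

A \emph{target} is a process $z_t=B^{-t}z_0$ with $0\neq z_0\in\HH$; the forecast horizon is absorbed in $z_0$. Given a target, a length $L$ and $\rho_1\in(-1,1)$, consider
\begin{equation}\label{ssa}
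\max_{\bb\in\mathbb{R}^{nL}\setminus\{\mathbf{0}\}}\ \mathrm{corr}(y_t,z_t)\qquad\text{subject to}\qquad\rho(\bb)\geq\rho_1 .
\end{equation}
A solution with $\rho(\bb)=\rho_1$ is called an \emph{M-SSA$(\rho_1)$ predictor}. This is the smoothing case of Wildi's criterion, and such a filter also solves his equality-constrained problem. It is \emph{dominated} if another filter of length $L$ has both a strictly larger target correlation and a strictly larger HT.

\begin{Proposition}\label{every}
Let $\rho(\bb)=\rho_1$ and let $y_t$ be the output of $\bb$. Then $\bb$ is the M-SSA$(\rho_1)$ predictor, unique up to a positive factor, for the target $z_t=3y_t-y_{t-1}-y_{t+1}$.
\end{Proposition}

\textbf{Proof}: The quadratic form $3c_0-2c_1$ is positive definite. Its inner product between $\bb$ and another filter $\bb^*$ equals $E[z_ty_t^*]$. If both outputs have unit variance and $\rho(\bb^*)\geq\rho_1$, the Cauchy--Schwarz inequality gives
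\[
E[z_ty_t^*]\leq\sqrt{(3-2\rho_1)(3-2\rho(\bb^*))}\leq3-2\rho_1=E[z_ty_t],
\]
with equality throughout only for $\bb^*=\bb$.\hfill\qedsymbol

\subsection{Gaussian Noise from Long Filters}

Let $\ba$ be a filter, possibly zero, with output $y_t$, and put $\bY=(y_0,y_{-1})'$. Let $(G_0,G_1)\sim N(\mathbf{0},\bG)$ be independent of the data, with $\bG$ positive definite. Define
\[
p_{\bG}(\bu)=P\big((u_0+G_0)(u_1+G_1)<0\big),\qquad R(\ba,\bG)=E\,p_{\bG}(\bY),\qquad
\bC_\kappa=\begin{pmatrix}1&\kappa\\ \kappa&1\end{pmatrix}.
\]
Thus $R$ is the crossing rate after adding Gaussian noise, and $R(\mathbf{0},\bC_\kappa)=\arccos(\kappa)/\pi$. Both $p_{\bG}$ and $R$ are integrals of a bounded function against a Gaussian density. Hence $R$ is real analytic in $\bG$. Also, $p_{\bG}(\bu)$ is even in $\bu$ and smooth in $(\bu,\bG)$, and each derivative is bounded in $\bu$, locally uniformly in $\bG$.

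We now show that filters of the data alone can reproduce $R$. Fix non-zero filters $\bd_1,\bd_2$, and let $g_{ik}$ be independent standard normal variables, independent of the data. For $\bv=(v_0,v_1,v_2)$ put
\[
\bb_m(\bv)=v_0\ba+\sum_{i=1}^2\frac{v_i}{\sqrt m}\sum_{k=1}^mg_{ik}B^k\bd_i .
\]
For each realization of $g$ this is an ordinary filter, and its covariances and crossing rate are computed with $g$ held fixed. The candidate limits are
\[
\bar c_j(\bv)=v_0^2c_j(\ba)+v_1^2c_j(\bd_1)+v_2^2c_j(\bd_2),\qquad
\bar r(\bv)=R\big(v_0\ba,\ v_1^2\bG(\bd_1)+v_2^2\bG(\bd_2)\big).
\]

\begin{Proposition}\label{dither}
The following hold as $m\to\infty$, all limits being in probability with respect to $g$.
\begin{enumerate}
\item For $j=0,1$, the coefficients of the quadratic form $\bv\mapsto c_j(\bb_m(\bv))$ converge to those of $\bar c_j$.
\item If $(v_1,v_2)\neq\mathbf{0}$ and $\bv_m=\bv_m(g)\to\bv$, then $r(\bb_m(\bv_m))\to\bar r(\bv)$.
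\item If $\bar c_1(\bv)=\rho_1\bar c_0(\bv)$, $v_1\neq0$ and $\rho(\bd_1)\neq\rho_1$, then there are $\bv_m\to\bv$ such that $\rho(\bb_m(\bv_m))=\rho_1$ with probability tending to one.
\end{enumerate}
\end{Proposition}

\textbf{Proof}: The random coefficients have the form $m^{-1}\sum_{k,l}g_{ik}g_{i'l}\gamma(k-l)$ or $m^{-1/2}\sum_kg_{ik}\gamma(k)$, where $\gamma$ is a bounded sequence of covariances tending to zero. Their means are the coefficients of $\bar c_j$. Their variances are at most $2m^{-2}\sum_{k,l}\gamma(k-l)^2$ and $m^{-1}\sum_k\gamma(k)^2$, which tend to zero. This proves the first assertion.

For the second, let $\mathbf{D}_{im}$ collect the outputs at times $0$ and $-1$ of $m^{-1/2}\sum_kg_{ik}B^k\bd_i$. Fix $\mathbf{s},\mathbf{t}_1,\mathbf{t}_2\in\mathbb{R}^2$ and write $\mathbf{t}_i'\mathbf{D}_{im}=m^{-1/2}\sum_kg_{ik}\xi_{ik}$. The sequence $(\xi_{ik})_k$ is stationary and ergodic, with variance $\mathbf{t}_i'\bG(\bd_i)\mathbf{t}_i$. Let $\varphi_m$ be the characteristic function of $(\bY,\mathbf{D}_{1m},\mathbf{D}_{2m})$ at $(\mathbf{s},\mathbf{t}_1,\mathbf{t}_2)$, given $g$. Integrating over $g$ first, and marking an independent copy of the data by a star, we get
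\begin{align*}
E\varphi_m&=E\exp\Big(\mathrm{i}\,\mathbf{s}'\bY-\frac1{2m}\sum_{i,k}\xi_{ik}^2\Big),\\
E|\varphi_m|^2&=E\exp\Big(\mathrm{i}\,\mathbf{s}'(\bY-\bY^*)-\frac1{2m}\sum_{i,k}(\xi_{ik}-\xi^*_{ik})^2\Big).
\end{align*}
The cross term $m^{-1}\sum_k\xi_{ik}\xi_{ik}^*$ has second moment $m^{-2}\sum_{k,l}(E\xi_{ik}\xi_{il})^2\to0$. By the ergodic theorem, $E\varphi_m\to\varphi$ and $E|\varphi_m|^2\to|\varphi|^2$, where
\[
\varphi=Ee^{\mathrm{i}\mathbf{s}'\bY}\prod_{i=1}^2e^{-\mathbf{t}_i'\bG(\bd_i)\mathbf{t}_i/2}.
\]
So $\varphi_m\to\varphi$ in probability. Every subsequence therefore has a further subsequence along which, almost surely, $\varphi_m\to\varphi$ at all rational arguments, $\bv_m\to\bv$, and the conditional second moments converge. Along it, the pair of consecutive outputs of $\bb_m(\bv_m)$ converges in law to $v_0\bY$ plus independent Gaussian noise with covariance $v_1^2\bG(\bd_1)+v_2^2\bG(\bd_2)$. This limit has a density, so the crossing rates converge.

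Finally, as a quadratic polynomial in $v_1$, the form $\bar c_1-\rho_1\bar c_0$ has a simple zero at $\bv$. By the first assertion, its counterpart for $\bb_m$ has a zero that converges to it.\hfill\qedsymbol\\

We also need two formulas for $R$. Throughout, $Z$ is a standard normal variable independent of the data. For $\sigma,\beta>0$, let $\bG^\pm_{\sigma,\beta}$ have diagonal entries $\sigma^2+\beta^2/4$ and off-diagonal entries $\pm(\sigma^2-\beta^2/4)$.

\begin{Proposition}\label{formulas}
With $\chi(s,t)=e^{-(s,t)\bG(s,t)'/2}E\cos(sy_0+ty_{-1})$, we have the absolutely convergent representation
\begin{equation}\label{fourier}
R(\ba,\bG)=\frac12+\frac1{\pi^2}\int_0^\infty\!\!\int_0^\infty\big(\chi(s,t)-\chi(s,-t)\big)\frac{ds\,dt}{st}.
\end{equation}
Moreover, as $\sigma\to\infty$,
\begin{equation}\label{limit}
\sigma R(\ba,\bG^+_{\sigma,\beta})\to\frac{E|y_0-y_{-1}+\beta Z|}{\sqrt{2\pi}},\qquad
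\sigma\big(1-R(\ba,\bG^-_{\sigma,\beta})\big)\to\frac{E|y_0+y_{-1}+\beta Z|}{\sqrt{2\pi}}.
\end{equation}
\end{Proposition}

\textbf{Proof}: Put $V_0=y_0+G_0$ and $V_1=y_{-1}+G_1$. Then $\chi(s,-t)-\chi(s,t)=2E[\sin sV_0\sin tV_1]$. This is $O(st)$, and also $O(e^{-c(s^2+t^2)})$ for some $c>0$. The geometric mean of the two bounds gives absolute convergence. Now \eqref{fourier} follows from $1-2R=E[\mathrm{sign}(V_0)\,\mathrm{sign}(V_1)]$ and the bounded convergence of $\frac2\pi\int_0^T\sin(sV)\,ds/s$ to $\mathrm{sign}(V)$.

For \eqref{limit}, take $G_0=\sigma Z_1+\beta Z/2$ and $G_1=\sigma Z_1-\beta Z/2$, with a further independent standard normal $Z_1$. A crossing occurs exactly when $-\sigma Z_1$ lies between $y_0+\beta Z/2$ and $y_{-1}-\beta Z/2$. Dominated convergence gives the first limit. Changing the signs of $G_1$ and $y_{-1}$ gives the second.\hfill\qedsymbol

\section{Solution}\label{sol}

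\subsection{The Converse at a Single Holding Time}

\begin{Theorem}\label{main}
Let $\bx_t$ be regular, let $h>1$ with $h\neq2$, and put $\rho_1=\cos(\pi/h)$. The following are equivalent:
\begin{enumerate}
\item The process $\bx_t$ is Gaussian.
\item All M-SSA$(\rho_1)$ predictors, over all targets and lengths, have the same HT.
\item No M-SSA$(\rho_1)$ predictor, for any target or length, is dominated.
\end{enumerate}
\end{Theorem}

\textbf{Proof}: For Gaussian data, \eqref{rice} holds and is strictly increasing in $\rho$. So Assertion 1 implies the other two. From now on we assume Assertion 2 or Assertion 3.\\

\emph{Step 1: the rate is constant after adding noise.} We claim that for every filter $\ba$ and all sufficiently large $\tau$,
\begin{equation}\label{const}
R\big(\ba,\ \tau\bC_{\rho_1}-\bG(\ba)\big)=1/h .
\end{equation}
Choose $\bd_1,\bd_2$ with unit output variance and $\rho(\bd_1)>\rho_1>\rho(\bd_2)$, and put $\bar q=\bar c_1-\rho_1\bar c_0$. For small $|\alpha|$, the equations $\bar c_0=1$ and $\bar q=0$ have a unique solution $\bv(\alpha)=(\alpha,v_1,v_2)$ with $v_1,v_2>0$, and it is smooth in $\alpha$. We have $\bar r(\bv(0))=1/h$. For $\alpha\neq0$, scale invariance shows that $\bar r(\bv(\alpha))$ is the left side of \eqref{const} with $\tau=\alpha^{-2}$. It is thus enough to prove that $\bar r(\bv(\alpha))$ is constant.

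Fix $\alpha$, write $\bv=\bv(\alpha)$, and take $\bv_m$ from the third assertion of Proposition \ref{dither}. By Proposition \ref{every}, with probability tending to one, $\bb_m(\bv_m)$ is the M-SSA$(\rho_1)$ predictor for the target constructed there. Under Assertion 2 its crossing rate is a fixed number, and hence so is the limit $\bar r(\bv(\alpha))$.

Under Assertion 3, suppose that $\bar r(\bv(\alpha))$ has a non-zero derivative at $\alpha$. The correlation of the output of $\bb_m(\bu)$ with the above target, multiplied by the standard deviation of the target, converges to
\[
T(\bu)=\frac{(3-2\rho_1)\,\bar c_0(\bv,\bu)-2\,\bar q(\bv,\bu)}{\sqrt{\bar c_0(\bu)}},
\]
uniformly for $\bu$ near $\bv$. Here two arguments denote the associated symmetric bilinear forms. We have $\nabla T(\bv)=-\nabla\bar q(\bv)\neq\mathbf{0}$. This gradient is orthogonal to $d\bv/d\alpha$, whereas $\nabla\bar r(\bv)$ is not. The two gradients are therefore linearly independent, and some $\bu$ near $\bv$ satisfies $T(\bu)>T(\bv)$ and $\bar r(\bu)<\bar r(\bv)$. By Proposition \ref{dither}, $\bb_m(\bu)$ dominates $\bb_m(\bv_m)$ with probability tending to one. This contradiction proves \eqref{const}.\\

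\emph{Step 2: an integral identity.} For $W\in\HH$ and $\theta\in\mathbb{R}$, define
\[
\psi(W)=e^{\|W\|^2/2}E\cos W,\qquad
\ell_\theta(z)=\frac{1+\theta z}{\sqrt{1+\theta^2+2\rho_1\theta}},\qquad W^\theta=\ell_\theta(B)W .
\]
Our aim is to show that $\psi\equiv1$. We have $\psi(0)=1$ and $\psi(-W)=\psi(BW)=\psi(W)$. On the ball of radius $K$, the function $\psi$ is Lipschitz with constant $2Ke^{K^2/2}$. Further, $\|W^\theta-W\|\leq C|\theta|\,\|W\|$ for $|\theta|\leq1$, and $\|\mathrm{sign}(\theta)W^\theta-BW\|\leq C\|W\|/|\theta|$ for $|\theta|\geq1$. Here and in the next display, $C$ denotes constants depending only on $\rho_1$. Consequently,
\begin{equation}\label{bound}
|\psi(W^{\pm\theta})-\psi(W)|\leq C\|W\|^2e^{C\|W\|^2}\min(\theta,1/\theta),\qquad\theta>0 .
\end{equation}
So
\[
I(W)=\int_0^\infty\big(\psi(W^\theta)-\psi(W^{-\theta})\big)\frac{d\theta}{\theta}
\]
is a continuous, shift-invariant function on $\HH$.

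For $\bG=\tau\bC_{\rho_1}-\bG(\ba)$ we have $\chi(s,t)=e^{-\tau(s^2+t^2+2\rho_1st)/2}\psi(sy_0+ty_{-1})$. Subtract from \eqref{fourier} the same formula for $\ba=\mathbf{0}$. This replaces $\psi$ by $\psi-1$, and by \eqref{const} the resulting integral is zero. Put $t=\theta s$. For fixed $\theta$ and large $\tau$, each of the two terms is integrable against $ds/s$, because $|\psi(W)-1|\leq2\|W\|^2e^{\|W\|^2/2}$. We may thus substitute $u=s\sqrt{1+\theta^2\pm2\rho_1\theta}$ in them separately. Exchanging the integrals, as \eqref{bound} allows, we find
\[
\int_0^\infty e^{-\tau u^2/2}\,I(uy_0)\,\frac{du}{u}=0\qquad\text{for all large }\tau .
\]
Uniqueness of Laplace transforms gives $I(y_0)=0$. By density, $I\equiv0$ on $\HH$.\\

\emph{Step 3: smoothing and unsmoothing cancel as measures.} Let $W_1,\ldots,W_k\in\HH$. Apply $I=0$ to $W=\sum_i\epsilon_iB^{t_i}W_i$, and average over all signs $\epsilon_i=\pm1$ and all lags $t_i\in\{1,\ldots,m\}$. Fix $\theta$ and let $m\to\infty$. Since covariances vanish at long lags, $\|W^\theta\|^2$ converges to $\sum_i\|W_i^\theta\|^2$, boundedly and in probability with respect to the signs and lags. By the ergodic theorem, the average of $E\cos W^\theta$ satisfies
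\[
E\prod_{i=1}^k\Big(\frac1m\sum_{t=1}^m\cos B^tW_i^\theta\Big)\longrightarrow\prod_{i=1}^kE\cos W_i^\theta .
\]
Dominated convergence, using \eqref{bound} and $\|W\|\leq\sum_i\|W_i\|$, now gives
\begin{equation}\label{prod}
\int_0^\infty\Big(\prod_{i=1}^k\psi(W_i^\theta)-\prod_{i=1}^k\psi(W_i^{-\theta})\Big)\frac{d\theta}{\theta}=0 .
\end{equation}

Choose a dense sequence $(W_i)$ in $\HH$ and put $J(\theta)=(\psi(W_i^\theta))_{i\geq1}\in\mathbb{R}^{\mathbb{N}}$. Then $J(\theta)=J(\theta')$ means that $\psi(W^\theta)=\psi(W^{\theta'})$ for all $W\in\HH$. By \eqref{bound}, $J$ extends continuously to the circle $\mathbb{R}\cup\{\infty\}$, with $J(\infty)=J(0)=:o$. Its image $\mathcal{K}$ is compact. Let $\mu_\pm$ be the images of the measure $d\theta/\theta$ on $(0,\infty)$ under $\theta\mapsto J(\pm\theta)$.

Write $\pi_i$ for the $i$-th coordinate on $\mathcal{K}$. The signed measures $(\pi_i-\pi_i(o))\mu_+$ and $(\pi_i-\pi_i(o))\mu_-$ are finite by \eqref{bound}. By \eqref{prod}, they assign the same integral to every polynomial in the coordinates. They are therefore equal, by the Stone--Weierstrass theorem. Since $i$ is arbitrary,
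\begin{equation}\label{cancel}
\mu_+=\mu_-\quad\text{on }\mathcal{K}\setminus\{o\}.
\end{equation}

\emph{Step 4: all moments exist.} There are $\theta>0\geq\theta'$ with $J(\theta)=J(\theta')$. If $J\equiv o$ on $(0,\infty)$, take $\theta'=0$. Otherwise $J((0,\infty))\setminus\{o\}$ has positive $\mu_+$-measure, and \eqref{cancel} shows that it meets $J((-\infty,0))$.

The squared gain of $\ell_\theta$ is
\begin{equation}\label{gain}
|\ell_\theta(e^{\mathrm{i}\lambda})|^2=1+w(\theta)(\cos\lambda-\rho_1),\qquad w(\theta)=\frac{2\theta}{1+\theta^2+2\rho_1\theta}.
\end{equation}
Decompose $\HH=\HH_+\oplus\HH_-$ into the spectral subspaces for $\cos\lambda>\rho_1$ and $\cos\lambda<\rho_1$. On the first band, $|\ell_\theta|>1\geq|\ell_{\theta'}|$. So the operator $U=\ell_{\theta'}(B)\ell_\theta(B)^{-1}$ is defined on $\HH_+$ and satisfies $U^kW\to0$. Since $J(\theta)=J(\theta')$, it also satisfies $\psi(UW)=\psi(W)$. Hence $\psi=1$ on $\HH_+$. On the second band, $|\ell_{\theta'}|\geq1>|\ell_\theta|$, and exchanging $\theta$ and $\theta'$ gives $\psi=1$ on $\HH_-$.

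For $W\in\HH_\pm$ we thus have $E\cos sW=e^{-s^2\|W\|^2/2}$ for all $s$, so $|W|$ has the law of $\|W\|\,|Z|$. Adding the two components, we obtain $(E|W|^p)^{1/p}\leq2\sqrt p\,\|W\|$ for all $W\in\HH$ and $p\geq2$. It follows that
\[
\psi(sW)=1+\sum_{N\geq1}s^NM_N(W,\ldots,W),\qquad s\in\mathbb{R},
\]
where each $M_N$ is a bounded symmetric $N$-linear form on $\HH$.\\

\emph{Step 5: exact cancellation requires $\rho_1=0$.} Suppose that some $M_N$ is not zero. Then, for suitable components $i_1,\ldots,i_N$, the bounded array
\[
A(\mathbf{t})=M_N(B^{t_1}x_{i_10},\ldots,B^{t_N}x_{i_N0}),\qquad\mathbf{t}\in\mathbb{Z}^N,
\]
is not identically zero. It defines a distribution $\hat A$ on the $N$-torus by $\langle\hat A,e^{\mathrm{i}\mathbf{t}'\boldsymbol{\lambda}}\rangle=A(\mathbf{t})$.

The support of $\hat A$ contains a point $\boldsymbol{\lambda}$ with $\cos\lambda_1\neq\rho_1$. Otherwise the array would vanish once its first argument is passed through any smooth transfer function that is zero near $\pm\pi/h$. Such filtered variables approximate $B^{t_1}x_{i_10}$ in $\HH$, so $A$ itself would vanish. Fix such a point $\boldsymbol{\lambda}$.

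If $J(\theta)=J(\theta')$, polarization gives $M_N(V_1^\theta,\ldots,V_N^\theta)=M_N(V_1^{\theta'},\ldots,V_N^{\theta'})$ for all $V_j\in\HH$. This says that the smooth function $\prod_j\ell_\theta(e^{\mathrm{i}\lambda_j})-\prod_j\ell_{\theta'}(e^{\mathrm{i}\lambda_j})$ annihilates $\hat A$, so it vanishes on the support. By \eqref{gain}, the function
\[
k(\theta)=Q(w(\theta)),\qquad\text{where}\quad Q(w)=\prod_{j=1}^N\big(1+w(\cos\lambda_j-\rho_1)\big),
\]
is therefore constant on the fibres of $J$. It is continuous on the compact circle, so it is a continuous function of $J(\theta)$, and it equals $1$ at $o$. From \eqref{cancel} and $w(1/\theta)=w(\theta)$ we conclude that
\begin{equation}\label{push}
\int_0^1\mathbf{1}\{k(\theta)\in S\}\frac{d\theta}\theta=\int_0^1\mathbf{1}\{k(-\theta)\in S\}\frac{d\theta}\theta
\qquad\text{for every Borel set }S\not\ni1 .
\end{equation}

The function $w$ is strictly increasing on $[-1,1]$. On $(w(-1),w(1))$ all factors of $Q$ are positive and the first is not constant, so $\log Q$ is strictly concave there. As $k(0)=1$, we have $k<1$ throughout $(0,1)$ or throughout $(-1,0)$. Taking $S=(1,\infty)$ in \eqref{push} shows that $k\leq1$ on the other side as well. Hence $k$ is maximal at zero, and $k(\theta)$ and $k(-\theta)$ both decrease strictly on $[0,1]$.

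Now fix $\theta\in(0,1)$ and take $S=[0,k(\theta)]$. The left side of \eqref{push} is $-\log\theta$. The right side must then be $-\log\theta^*$ for the point $\theta^*$ with $k(-\theta^*)=k(\theta)$. Thus $\theta^*=\theta$, and the rational function $k$ is even. Since $Q$ is a non-constant polynomial, the poles of $k$ are the two roots of $1+\theta^2+2\rho_1\theta$. Their sum is $-2\rho_1$, and evenness forces it to vanish. This contradicts $h\neq2$.\\

We have proved $\psi\equiv1$. Equivalently, the equal mixture of the laws of $(\bx_t)$ and $(-\bx_t)$ is Gaussian. A stationary Gaussian process with a spectral density is ergodic (Maruyama, 1949), and an ergodic law is not a proper mixture of distinct stationary laws. So $\bx_t$ is Gaussian.\hfill\qedsymbol\\

\textbf{Remark}: By Proposition \ref{every}, Assertion 2 says that the ACF determines the HT at the one value $\rho_1$. Optimality of M-SSA with respect to the ACF is a second-order property and is not affected. Ergodicity cannot be omitted, since multiplying a Gaussian process by an independent, time-invariant random scale changes neither $\rho(\bb)$ nor $r(\bb)$.

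\subsection{What One Constraint Determines}

Let $\mathcal{F}_h(\bx)$ be the set of non-zero filters, of all lengths, with $ht(\bb)\geq h$. This is the feasible set of the true HT constraint.

We say that $\bx_t$ has \emph{cumulant spectra up to order $N$} if $E|\bx_0|^N<\infty$ and, for $2\leq j\leq N$, each joint cumulant of order $j$ is, as a function of the $j$ time indices, the Fourier transform of an integrable function on the torus $\{\lambda_1+\cdots+\lambda_j=0\}$. This holds when the cumulants are summable (Brillinger, 1981). It also holds for linear processes with square-summable weights and i.i.d.\ innovations having $N$ moments.

\begin{Theorem}\label{ident}
Let $\bx_t$ and $\tilde\bx_t$ be regular processes of dimension $n$ such that $\mathcal{F}_h(\bx)=\mathcal{F}_h(\tilde\bx)$ for some $h>1$. Then the following hold:
\begin{enumerate}
\item There is $c>0$ with $\tilde{\mathbf{f}}=c^2\mathbf{f}$ almost everywhere.
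\item If both processes have cumulant spectra up to order $N$, then $(\tilde\bx_t)$ and $(c\bx_t)$ have the same joint moments of every even order up to $N$. If this assumption holds for all $N$, and $Ee^{\delta|\bx_0|}<\infty$ for some $\delta>0$, then $(\tilde\bx_t)$ has the law of $(c\bx_t)$ or of $(-c\bx_t)$.
\item If the feasible sets agree for infinitely many $h>1$, the same conclusion about the laws holds with no assumption beyond regularity.
\end{enumerate}
\end{Theorem}

\textbf{Proof}: Quantities for the second process carry a tilde, and $\rho_1=\cos(\pi/h)$. Apply Proposition \ref{dither} to both processes with the same random filters. The value $1/h$ cannot lie strictly between the two limiting rates, since some filter would then be feasible for only one of the processes.

For the first assertion, take $\ba=\mathbf{0}$ and put $q=c_1-\rho_1c_0$. For all non-zero $\bd_1,\bd_2$ and all $t>0$, we obtain
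\[
\big(q(\bd_1)+tq(\bd_2)\big)\big(\tilde q(\bd_1)+t\tilde q(\bd_2)\big)\geq0 .
\]
If $q(\bd_1)>0>q(\bd_2)$, the first factor changes sign at some $t>0$, and the second must vanish there. Thus $\tilde q(\bd_1)/q(\bd_1)=\tilde q(\bd_2)/q(\bd_2)\geq0$. Since $q$ takes both signs, this ratio is the same wherever $q\neq0$. By continuity $\tilde q=c^2q$, and $c\neq0$ because $\tilde q\neq0$. By polarization, all Fourier coefficients of $(\cos\lambda-\rho_1)(\tilde{\mathbf{f}}-c^2\mathbf{f})$ vanish. This proves the assertion.

We rescale so that $c=1$. The noise covariances in Proposition \ref{dither} then agree for the two processes, so
\begin{equation}\label{between}
\big(R(\ba,\tau\bC_\kappa)-1/h\big)\big(\tilde R(\ba,\tau\bC_\kappa)-1/h\big)\geq0
\qquad\text{for all }\ba,\ \tau>0,\ |\kappa|<1 .
\end{equation}
Fix $\ba$ and let $F(\alpha,\kappa)=R(\alpha\ba,\bC_\kappa)$. This function is continuously differentiable, and $F(0,\kappa)=\arccos(\kappa)/\pi$. For small $|\alpha|$, the function $F(\alpha,\cdot)-1/h$ therefore changes sign at a point $\kappa(\alpha)$ that tends to $\rho_1$ as $\alpha\to0$. By \eqref{between},
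\begin{equation}\label{root}
F(\alpha,\kappa(\alpha))=\tilde F(\alpha,\kappa(\alpha))=1/h .
\end{equation}

For the second assertion we use induction. Let $N$ be even, and suppose that the even moments of lower order agree. Let $T_\kappa$ be the term of degree $N$ in the Taylor expansion of $p_{\bC_\kappa}$ at zero. Odd terms vanish, and the remainder after degree $N$ is $O(\min(|\bu|^N,|\bu|^{N+1}))$, uniformly for $\kappa$ near $\rho_1$. Hence
\[
F(\alpha,\kappa)-\tilde F(\alpha,\kappa)=\alpha^N\big(ET_\kappa(\bY)-ET_\kappa(\tilde\bY)\big)+o(\alpha^N)
\]
uniformly, and \eqref{root} gives $ET_{\rho_1}(\bY)=ET_{\rho_1}(\tilde\bY)$ for every $\ba$.

Write $T_{\rho_1}(u_0,u_1)=\sum_{\mathbf{e}\in\{0,1\}^N}\zeta_{\mathbf{e}}u_{e_1}\cdots u_{e_N}$ with symmetric coefficients. For fixed components $i_1,\ldots,i_N$, put
\[
D(\mathbf{t})=E\prod_jx_{i_j,-t_j}-E\prod_j\tilde x_{i_j,-t_j}.
\]
Polarization in $\ba$ and stationarity yield $\sum_{\mathbf{e}}\zeta_{\mathbf{e}}D(\mathbf{t}+\mathbf{e})=0$ for all $\mathbf{t}\in\mathbb{Z}^N$.

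By the moment-cumulant formula, $D(\mathbf{t})=\int e^{\mathrm{i}\mathbf{t}'\boldsymbol{\lambda}}d\nu$, where $\nu$ is a sum of finite complex measures indexed by the partitions of $\{1,\ldots,N\}$. Each has a density with respect to Haar measure on the subtorus where the frequencies in every block sum to zero. These subtori are connected and contain $\mathbf{0}$. The last identity reads $P\nu=0$, with $P(\boldsymbol{\lambda})=\sum_{\mathbf{e}}\zeta_{\mathbf{e}}e^{\mathrm{i}\mathbf{e}'\boldsymbol{\lambda}}$.

The derivative of a bivariate normal distribution function with respect to the correlation is the density (Plackett, 1954). This gives
\[
p_{\bC_{\rho_1}}(u,u)=\frac1\pi\int_{\rho_1}^1\exp\Big(-\frac{u^2}{1+\kappa}\Big)\frac{d\kappa}{\sqrt{1-\kappa^2}} .
\]
Every even Taylor coefficient of this function is non-zero, so $P(\mathbf{0})=T_{\rho_1}(1,1)\neq0$. The zeros of the trigonometric polynomial $P$ thus form a null set in each subtorus. Hence $\nu=0$, which completes the induction.

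If all even moments agree and $\bx_0$ has an exponential moment, the symmetrized laws have the same moments and are determined by them. So the equal mixture of the laws of $(\pm\bx_t)$ coincides with that of $(\pm\tilde\bx_t)$. Distinct ergodic laws are mutually singular, and the second assertion follows.

For the third assertion, take distinct values $h_j$ with equal feasible sets and a limit $h^*\in[1,\infty]$. We claim that
\begin{equation}\label{abs}
E|W+\beta Z|=E|\tilde W+\beta Z|\qquad\text{for all }\beta>0,
\end{equation}
either for all $W=y_0-y_{-1}$ or for all $W=y_0+y_{-1}$. Here $\tilde W$ is obtained by the same filter from the second process.
\begin{itemize}
\item Let $h^*=\infty$. Let $l$ and $\tilde l$ be the first limits in \eqref{limit} for the two processes. If $l\neq\tilde l$, the choice $\sigma=h_j(l+\tilde l)/2$ violates \eqref{between} for large $j$.
\item Let $h^*=1$. The same argument applies to the second limit, with $(1-1/h_j)^{-1}$ in place of $h_j$.
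\item Let $1<h^*<\infty$. For every sufficiently small $\alpha>0$, the argument for \eqref{root} applies to all large $j$. It gives infinitely many zeros of $F(\alpha,\cdot)-\tilde F(\alpha,\cdot)$ in a compact subinterval of $(-1,1)$. By analyticity, first in $\kappa$ and then in $\tau=\alpha^{-2}$, we get $R(\ba,\tau\bC_\kappa)=\tilde R(\ba,\tau\bC_\kappa)$ for all $\tau$ and $\kappa$. Now use \eqref{limit}.
\end{itemize}
This proves the claim. Since
\[
E|W+\beta Z|=\frac2\pi\int_0^\infty\big(1-e^{-\beta^2s^2/2}E\cos sW\big)\frac{ds}{s^2},
\]
uniqueness of Laplace transforms turns \eqref{abs} into $E\cos W=E\cos\tilde W$. The spectra are equal and $(1\pm B)\HH$ is dense, so this extends to all filter outputs. The symmetrized laws coincide, and we conclude as before.\hfill\qedsymbol

\subsection{Stability}

The worst-case relative error of Rice's formula at the ACF $\rho_1$, and its limit at long holding times, are
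\[
\eta(\rho_1)=\sup_{\rho(\bb)=\rho_1}\Big|\frac{\pi\,r(\bb)}{\arccos\rho_1}-1\Big|,\qquad\eta^*=\liminf_{\rho_1\uparrow1}\eta(\rho_1).
\]
By Proposition \ref{every}, the supremum may be read as one over M-SSA$(\rho_1)$ predictors. Let $\Phi$ be the standard normal distribution function.

\begin{Theorem}\label{stab}
Let $\bx_t$ be regular.
\begin{enumerate}
\item The distribution function $F_W$ of any $W\in\HH$ with unit variance satisfies
\[
\int_{\mathbb{R}}\big(F_W(u)-\Phi(u)\big)^2du\leq\frac{3}{\sqrt\pi}\,\eta^* .
\]
In particular, $\eta^*>0$ unless $\bx_t$ is Gaussian.
\item If $\bx_t$ is not Gaussian, then \eqref{rice} overstates the HT of some filter and understates the HT of another.
\end{enumerate}
\end{Theorem}

\textbf{Proof}: Fix $\ba$ and $\bG=\tau\bC_\kappa$, and let $\rho^*$ be the correlation belonging to $\bG(\ba)+\bG$. Choose $\bd_1,\bd_2$ with $\rho(\bd_1)>\max(\kappa,\rho^*)$ and $\rho(\bd_2)<\kappa$. Then $\bG$ is a positive combination of $\bG(\bd_1)$ and $\bG(\bd_2)$. By Proposition \ref{dither}, $R(\ba,\bG)$ is a limit of crossing rates of filters whose ACF is exactly $\rho^*$. For the Gaussian process with the same spectrum, the corresponding value of $R$ is $\arccos(\rho^*)/\pi$.

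Take $\bG=\bG^+_{\sigma,\beta}$. As $\sigma\to\infty$, $\rho^*$ passes through all values near one, so we may follow a sequence that realizes $\eta^*$. Applying \eqref{limit} to both processes gives
\begin{equation}\label{l1}
\Big|\frac{E|W+\beta Z|}{\sqrt{2/\pi}\,\sqrt{\|W\|^2+\beta^2}}-1\Big|\leq\eta^*
\end{equation}
for $W=y_0-y_{-1}$. By density, it holds for all non-zero $W\in\HH$ and all $\beta\geq0$.

Let $\|W\|=1$, and let $W^*,Z^*$ be independent copies of $W,Z$. From \eqref{l1}, $E|W-Z|\leq(1+\eta^*)\,2/\sqrt\pi$. The ergodic theorem and boundedness in $L^2$ give
\[
E|W-W^*|=\lim_{m\to\infty}\frac1m\sum_{t=1}^mE|W-B^tW| .
\]
Since $\|W-B^tW\|^2\to2$, this is at least $(1-\eta^*)\,2/\sqrt\pi$, again by \eqref{l1}. Also $E|Z-Z^*|=2/\sqrt\pi$. The first assertion now follows from the identity (Sz\'ekely and Rizzo, 2013)
\[
2\int_{\mathbb{R}}(F_W-\Phi)^2=2E|W-Z|-E|W-W^*|-E|Z-Z^*| .
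\]

For the second, suppose that $r(\bb)\leq\arccos(\rho(\bb))/\pi$ for all $\bb$. Then $R$ never exceeds its Gaussian value. The first limit in \eqref{limit} shows that the ratio in \eqref{l1} is at most one on $(1-B)\HH$. The second shows that it is at least one on $(1+B)\HH$. Both subspaces are dense, so the ratio is identically one. The preceding argument then makes every $W\in\HH$ Gaussian. The reverse inequality is excluded in the same way.\hfill\qedsymbol

\section{Applications}\label{app}

\subsection{Seasonal Variance and the Holding Time Two}

Let $x_t=\sigma_{t+S}\,\epsilon_t$, where $\epsilon_t$ is i.i.d.\ standard normal, $\sigma_t$ alternates between two distinct positive values, and the phase $S$ is independent and uniform on $\{0,1\}$. This is an ergodic, non-Gaussian white noise, and so it is regular.

Given $S$, the pair $(y_0,y_{-1})$ is Gaussian. In one phase it has variances $(v,v^*)$ and covariance $k$. In the other it has variances $(v^*,v)$ and covariance $k^*$. Therefore
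\[
c_1(\bb)=\frac{k+k^*}{2},\qquad
r(\bb)=\frac1{2\pi}\Big(\arccos\frac{k}{\sqrt{vv^*}}+\arccos\frac{k^*}{\sqrt{vv^*}}\Big).
\]
Since $\arccos(-u)=\pi-\arccos u$, the sign of $ht(\bb)-2$ is exactly the sign of $\rho(\bb)$. Assertions 2 and 3 of Theorem \ref{main} thus hold at $h=2$, although the process is not Gaussian.

The set $\mathcal{F}_2$ is the same as for Gaussian white noise. Hence the cumulant condition cannot simply be deleted from the second assertion of Theorem \ref{ident}, and the finite set of exceptional holding times allowed by the third can be non-empty.

\subsection{Conditional Heteroscedasticity and Filter Length}

Fix $L\geq1$ and $\nu>2$, and consider the Student autoregressive variance model (cf.\ Spanos, 1994)
\[
x_t=\Big(\frac{\nu+x_{t-1}^2+\cdots+x_{t-L}^2}{\nu+L}\Big)^{1/2}\epsilon_t,
\]
where $\epsilon_t$ is i.i.d.\ Student with $\nu+L$ degrees of freedom. Its transition law is the conditional law of one coordinate of a spherical Student vector in $\mathbb{R}^{L+1}$, with $\nu$ degrees of freedom, given the others. So it has a stationary version in which any $L+1$ consecutive values form such a vector. This version is a white noise, and it is ergodic because the transition density is positive.

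A spherical Student vector is a standard Gaussian vector times an independent positive scalar. Hence \eqref{rice} is exact for every filter of length at most $L$, although the marginal law has heavy tails. No fixed bound on the filter length can therefore suffice in our theorems. Longer filters do detect the tails. For $\nu=3$ we have $E|x_0|/\|x_0\|=2/\pi$, and \eqref{l1} gives $\eta^*\geq1-\sqrt{2/\pi}>0.2$, whatever the value of $L$.

\section{Conclusion}\label{conc}

Among regular processes, and at any one holding time other than two, the ACF constraint of M-SSA is an exact substitute for the HT constraint only for Gaussian data. The same is true of efficiency over all targets and lengths. The true feasible set determines the spectrum and, under cumulant and moment conditions, the whole law, up to scale and sign. Exact control of the holding time for all filters therefore cannot be based on second moments alone.\\

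These are statements about the worst case over targets, and the filters in the proofs are long. They do not exclude that \eqref{rice} is a good approximation for a particular design. We leave open whether $h=2$ is the only possible exceptional value in Theorem \ref{ident} when neither process is Gaussian and nothing beyond regularity is assumed.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Barnett, J.T. and Kedem, B. (1991). Zero-crossing rates of functions of Gaussian processes. \emph{IEEE Trans. Inform. Theory} 37, 1188--1194.

Barnett, J.T. and Kedem, B. (1998). Zero-crossing rates of mixtures and products of Gaussian processes. \emph{IEEE Trans. Inform. Theory} 44, 1672--1677.

Brillinger, D.R. (1981). \emph{Time Series: Data Analysis and Theory}. Holden-Day.

Diaconis, P. and Freedman, D. (1984). Asymptotics of graphical projection pursuit. \emph{Ann. Statist.} 12, 793--815.

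Hardin, C.D. (1981). Isometries on subspaces of $L^p$. \emph{Indiana Univ. Math. J.} 30, 449--465.

Kagan, A.M., Linnik, Yu.V. and Rao, C.R. (1973). \emph{Characterization Problems in Mathematical Statistics}. Wiley.

Kedem, B. (1986). Spectral analysis and discrimination by zero-crossings. \emph{Proc. IEEE} 74, 1477--1493.

Kedem, B. (1994). \emph{Time Series Analysis by Higher Order Crossings}. IEEE Press.

Maruyama, G. (1949). The harmonic analysis of stationary stochastic processes. \emph{Mem. Fac. Sci. Kyushu Univ. A} 4, 45--106.

Molchanov, I., Schmutz, M. and Stucki, K. (2014). Invariance properties of random vectors and stochastic processes based on the zonoid concept. \emph{Bernoulli} 20, 1210--1233.

Plackett, R.L. (1954). A reduction formula for normal multivariate integrals. \emph{Biometrika} 41, 351--360.

Rice, S.O. (1944). Mathematical analysis of random noise. \emph{Bell System Tech. J.} 23, 282--332; continued in 24 (1945), 46--156.

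Sheppard, W.F. (1899). On the application of the theory of error to cases of normal distribution and normal correlation. \emph{Phil. Trans. Roy. Soc. A} 192, 101--167.

Spanos, A. (1994). On modeling heteroskedasticity: the Student's $t$ and elliptical linear regression models. \emph{Econometric Theory} 10, 286--315.

Sudakov, V.N. (1978). Typical distributions of linear functionals in finite-dimensional spaces of high dimension. \emph{Soviet Math. Dokl.} 19, 1578--1582.

Sz\'ekely, G.J. and Rizzo, M.L. (2013). Energy statistics: a class of statistics based on distances. \emph{J. Statist. Plann. Inference} 143, 1249--1272.

Wildi, M. (2024). Business cycle analysis and zero-crossings of time series: a generalized forecast approach. \emph{J. Business Cycle Research} 20.

Wildi, M. (2026a). Sign accuracy, mean-squared error and the rate of zero crossings: a generalized forecast approach. arXiv:2601.06547.

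Wildi, M. (2026b). The accuracy smoothness dilemma in prediction: a novel multivariate M-SSA forecast approach. arXiv:2602.13722.

}

\end{document}
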